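# Maximizing the TAP Likelihood of a Wide Restricted Boltzmann Machine Can Cost Half a Nat per Visible Unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann machines (RBMs) can be trained deterministically by replacing their free energy with its Thouless–Anderson–Palmer (TAP) approximation. We determine how much true likelihood this can cost on weakly correlated data. Consider RBMs with $\pm1$ units and no biases, each scored through its TAP solution of lowest free energy. As the correlations tend to zero, a machine that scores at least as well as the untrained one is at most $1/2+o(1)$ nats per visible unit worse in true log-likelihood. We prove that every maximizer of the score attains this worst case when the student is sufficiently wide and the data come from an RBM with i.i.d. Gaussian weights, at sufficiently high temperature, with at least as many hidden as visible units. TAP is asymptotically exact for such a teacher. The maximizers also denoise with larger mean-square error than the pointwise estimator. Under a bound on the weights, the loss persists for arbitrary biases and hidden distributions on $[-1,1]$. For scores that average over TAP solutions, we prove an extensive loss at every stable, weakly coupled fixed point of training that uses few solutions relative to the width, provided the machine is wide enough and the correlations are spread over many directions.

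## 1. Introduction

Mean-field methods from spin-glass theory offer a way to train Boltzmann machines without sampling. Gabrié, Tramel and Krzakala [2] showed that the TAP approximation [3] makes this practical for binary RBMs. Tramel *et al.* [1] developed the idea into a general framework, the *TAP machine*, whose training ascends a surrogate log-likelihood built from solutions of the TAP equations. They report that an estimate of the true likelihood rises with the surrogate. They also expect a properly trained machine to denoise at least as well as the optimal pointwise estimator (OPE).

The approximation is derived for weak, independent weights, and learned weights are not independent [1,7,8]. One might still hope for a guarantee in the most favorable setting. There the data are unlimited and come from a high-temperature RBM with independent weights. The student is large enough to represent this teacher, and the best TAP solution is always found.

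We show that no such guarantee exists. For bias-free $\pm1$ machines in this setting, a sufficiently wide student that maximizes the surrogate is half a nat per visible unit worse than the machine with zero weights. The loss does not vanish as the teacher tends to the uniform distribution. It is also the largest loss possible: among machines that the surrogate ranks at least as high as the untrained one, its favorite has asymptotically the lowest true likelihood.

The closest earlier results concern fully visible models. Wainwright [4] showed that convex surrogates give inconsistent estimates which can nevertheless help approximate prediction. Heinemann and Globerson [5] and Pitkow *et al.* [6] found marginals that Bethe learning cannot match. The latter observe that the learned beliefs can be worse than the initial ones, while sufficiently weak correlations can always be matched. Worst-case mean-field errors at *given* couplings are studied in [9]. To our knowledge, no previous work determines the true likelihood of the RBM that TAP training selects.

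Section 2 defines the scores, and Sec. 3 compares an RBM with a pairwise model. Section 4 treats the training rule of [1], for any method of selecting TAP solutions. Section 5 proves the sharp loss at the optimum, with its consequences for general hidden units and denoising. Section 6 applies the results to random teachers. Two appendices contain the probabilistic constructions.

## 2. Restricted Boltzmann Machines and Their TAP Scores

The machine has $n$ visible and $m=\alpha n$ hidden units, with weights $W\in\mathbb R^{n\times m}$ and columns $w_j$. Except in Sec. 5.2, all units are $\pm1$ and there are no biases. Let $P_0$ be the uniform law on $\{\pm1\}^n$, and let $P$ be the data distribution, which may be empirical. The true log-likelihood, measured from that of the untrained machine $W=0$, is

$$\ell(W)=\mathbb E_Pf-\ln\mathbb E_{P_0}e^{f},\qquad f(x)=\sum_j\ln\cosh(w_j\cdot x).$$

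Put $R(s)=\int_0^s\operatorname{atanh}u\,du$, so that $s^2/2\le R(s)\le s^2/2+s^4/4$ on $[-1,1]$. For a vector, write $R(a)=\sum_iR(a_i)$. The negative TAP free energy of [1] is

$$\Phi(a,b)=a^TWb+\tfrac12\sum_{ij}W_{ij}^2(1-a_i^2)(1-b_j^2)-R(a)-R(b).$$

Its stationary points, the *TAP solutions*, satisfy

$$\begin{aligned}\operatorname{atanh}a_i&=(Wb)_i-a_i\sum_jW_{ij}^2(1-b_j^2),\\ \operatorname{atanh}b_j&=w_j\cdot a-b_j\sum_iW_{ij}^2(1-a_i^2).\end{aligned}\tag{1}$$

Given $K$ solutions, let an overline denote their average. The score used in [1] is $\ell_K=\mathbb E_Pf-\overline\Phi$, with gradient

$$\Gamma_{ij}=\mathbb E_P[x_i\tanh(w_j\cdot x)]-\overline{a_ib_j+W_{ij}(1-a_i^2)(1-b_j^2)}.$$

Using the solution of lowest free energy gives the *equilibrium score*

$$\ell_*(W)=\mathbb E_Pf-\max_{a,b}\Phi(a,b).$$

This is the most conservative choice, since $\ell_*\le\ell_K$. The two scores agree when the solution is unique.

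The data enter mainly through

$$\Delta=\mathbb E_P[xx^T]-I,\qquad\rho=\|\Delta\|.$$

Here $\|\cdot\|$ is the operator norm, and $\langle\cdot,\cdot\rangle$ will be the trace inner product. **Throughout, we assume $0<\rho\le\rho_0$ for a small absolute constant $\rho_0$.** The letters $c,C$ denote positive absolute constants that may change from line to line. We call the correlations *spread* if $\|\Delta\|_F^2\ge n\rho^2/10$.

## 3. Comparison with a Pairwise Model

### 3.1. Eliminating the Hidden Units

Since $\Phi$ is strictly concave in $b$, we can eliminate the hidden layer. Define

$$\psi(y,v)=\max_{|b|\le1}\Big[by-R(b)+\frac v2(1-b^2)\Big],\qquad v_j(a)=\sum_iW_{ij}^2(1-a_i^2),$$

$$G(a)=\sum_j\psi\big(w_j\cdot a,\,v_j(a)\big)-\tfrac12\|W\|_F^2.$$

Then $G(0)=0$, and $G=f-\frac12\|W\|_F^2$ on $\{\pm1\}^n$. Hence

$$\ell=\mathbb E_PG-\ln\mathbb E_{P_0}e^G,\qquad \ell_*=\mathbb E_PG-\max_{a\in[-1,1]^n}[G(a)-R(a)].\tag{2}$$

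The choices $b=0$ and $b=\tanh y$ give the lower bounds in

$$\max\Big\{\frac v2,\ \ln\cosh y+\frac v2(1-\tanh^2y)\Big\}\le\psi(y,v)\le\ln\cosh y+\frac v2.\tag{3}$$

Let $J$ be $WW^T$ with its diagonal set to zero, and put

$$X=\langle J,\Delta\rangle,\qquad U=\sum_j\min\{|w_j|^2,|w_j|^4\}.$$

Call a random vector $a\in[-1,1]^n$ *$s$-regular* if $\mathbb E(w\cdot a)^4\le s^2|w|^4$ for all $w$.

**Lemma 1.** *For every $W$ and every $s$-regular $a$,*

$$\mathbb E_PG\le\tfrac12X-cU,\qquad \mathbb EG(a)\ge\tfrac12\langle J,\mathbb Eaa^T\rangle-(s+s^2)U.$$

*Proof.* The function $u\mapsto\ln\cosh\sqrt u$ is concave and at most $u/2-c\min\{u,u^2\}$. Also $\mathbb E_P(w\cdot x)^2=w^T(I+\Delta)w\ge|w|^2/2$. Jensen's inequality gives the first bound.

For the second, write $y_j=w_j\cdot a$ and note that

$$\sum_j\big(y_j^2+v_j(a)-|w_j|^2\big)=a^TJa.\tag{4}$$

By (3), the difference $(y_j^2+v_j)/2-\psi(y_j,v_j)$ is at most $y_j^4/12+|w_j|^2y_j^2/2$, and also at most $y_j^2/2$. Use the first estimate when $|w_j|\le1$ and the second otherwise, and take expectations. ∎

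Thus, when the columns are short, $G(a)$ behaves like $\frac12a^TJa$. The Onsager term removes the diagonal of $WW^T$, and what remains is the *naive* mean-field energy of the visible layer.

### 3.2. Bounds on the Two Likelihoods

We test (2) against three families of distributions, constructed in Appendix A. Below, $\xi$ is a standard Gaussian vector in $\mathbb R^n$.

**Lemma 2.**

*(a) For $0\le t\le1/(4\rho)$, there is a $C$-regular law $Q$ on $\{\pm1\}^n$ with $\mathbb E_Qxx^T=I+t\Delta$ and $\mathrm{KL}(Q\|P_0)\le2t^2\rho^2n$.*

*(b) For $0\preceq S\preceq4\rho I$, there is a $C\rho$-regular $a$ with $\mathbb Ea_ia_k=S_{ik}$ for $i\ne k$ and $\mathbb ER(a)\le\frac12\operatorname{tr}S+C\rho^2n$.*

*(c) For every $\eta>0$ there are $\delta\in(0,\frac12]$ and $T\ge1$ with the following property. For every subspace $V\subset\mathbb R^n$ of dimension at most $\delta n$, there is an odd $T$-Lipschitz map $A:\mathbb R^n\to[-1,1]^n\cap V^\perp$ with $\mathbb E\|A(\xi)-\operatorname{sign}\xi\|_1\le\eta n$.*

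For the equilibrium score, bound the maximum in (2) from below by its value at $0$, or by its average under Lemma 2(b). For the true likelihood, use $\ln\mathbb E_{P_0}e^G\ge\mathbb E_QG-\mathrm{KL}(Q\|P_0)$ with Lemma 2(a). Lemma 1 then gives, for every $W$,

$$\ell_*\le\tfrac12X-cU,\tag{5}$$

$$\ell_*\le\tfrac12\langle J,\Delta-S\rangle+\tfrac12\operatorname{tr}S-cU+C\rho^2n\qquad(0\preceq S\preceq4\rho I),\tag{6}$$

$$\ell\le-\tfrac{t-1}2X+CU+2t^2\rho^2n\qquad\big(0\le t\le\tfrac1{4\rho}\big).\tag{7}$$

In (6), an error $C\rho U$ has been absorbed by taking $\rho_0$ small. The next lemma supplies machines with a high score.

**Lemma 3.** *Let $m\ge n$, and let $0\preceq M\preceq\tau I$ with all $M_{ii}\le1$. Then*

$$\sup_W\ell_*\ge-\tfrac12\langle M,\Delta\rangle-\frac{\tau^2n}{4\alpha}.$$

*Proof.* Take $W=(\tau I-M)^{1/2}O$, where $O$ consists of $n$ rows of a Haar orthogonal $m\times m$ matrix. Then $J=\operatorname{diag}(M)-M\preceq I$. By (3) and (4), $G(a)\le\frac12a^TJa\le R(a)$, so

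$$\ell_*=\mathbb E_PG\ge-\tfrac12\langle M,\Delta\rangle-\tfrac1{12}\mathbb E_P\sum_j(w_j\cdot x)^4.$$

For fixed $x$, the vector $W^Tx$ is uniform on a sphere in $\mathbb R^m$ of squared radius at most $\tau n$. The last sum therefore has mean at most $3\tau^2n^2/m$ over $O$, and some $O$ achieves the bound. ∎

The problems in $S$ and $M$ are the dual semidefinite programs of minimum-trace factor analysis [10]. Testing a surrogate against a mixture of states is in the spirit of the convex-hull optimality condition of [5].

## 4. Fixed Points of Training

Let $\kappa_v$ and $\kappa_h$ be the largest squared row norm and column norm of $W$. Call $W$ *weakly coupled* if

$$\kappa_h\le1,\qquad\kappa_v\kappa_h\le\tfrac12.$$

For i.i.d. weights of variance $\sigma^2$, the product is about $nm\sigma^4$, so this is a high-temperature condition. Let $q=\overline{|a|^2}/n$ measure the magnetization of the solutions in use.

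**Theorem 1.** *Let $W$ be weakly coupled, and compute $\Gamma$ from any finite set of TAP solutions. If $\langle W,\Gamma\rangle\ge0$ and $q\ge C\rho^2$, then*

$$\ell(W)\le-cn\min\{1,\ q^2/\rho^2\}.$$

The condition $\langle W,\Gamma\rangle\ge0$ says that the gradient is not shrinking the weights. It holds at every fixed point $\Gamma=\lambda W$ of training with weight decay $\lambda\ge0$.

*Proof.* Multiplying the first equation of (1) by $a_i$ and summing gives

$$a^TWb+\sum_{ij}W_{ij}^2(1-a_i^2)(1-b_j^2)=\sum_ia_i\operatorname{atanh}a_i+\sum_j|w_j|^2(1-b_j^2).$$

The right side is at least $\|W\|_F^2+|a|^2-\kappa_h|b|^2$. By the second equation, the left side is likewise at least $\|W\|_F^2+|b|^2-\kappa_v|a|^2$.

Put $Y=\sum_j\mathbb E_P[(w_j\cdot x)\tanh(w_j\cdot x)]-\|W\|_F^2$. Since $\langle W,\Gamma\rangle\ge0$,

$$Y\ge qn-\kappa_h\overline{|b|^2},\qquad Y\ge\overline{|b|^2}-\kappa_vqn.$$

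Adding $\kappa_h$ times the second inequality to the first gives $Y\ge qn/4$.

The function $\sqrt u\tanh\sqrt u=\sum_{k\ge0}2u/(u+\pi^2(k+\frac12)^2)$ is concave and at most $u-c\min\{u,u^2\}$. Jensen's inequality gives $Y\le X-cU$, so

$$X\ge qn/4+cU.\tag{8}$$

Whenever $X\ge cU$, inequality (7) implies, for an absolute constant $t_0$,

$$\ell\le-tX/4+2t^2\rho^2n\qquad\big(t_0\le t\le\tfrac1{4\rho}\big).\tag{9}$$

Take $t=\min\{q/(64\rho^2),1/(4\rho)\}$, which is at least $t_0$ under our assumptions. Then $\ell\le-tqn/32$, which gives the claim. ∎

To interpret $q$, let $\widehat\Delta$ be the off-diagonal part of $\overline{aa^T}$, the correlations carried by the solutions. Then $\langle\widehat\Delta,\Delta\rangle\le\rho qn$. If the correlations are spread and $\|\widehat\Delta-\Delta\|_F\le\frac12\|\Delta\|_F$, it follows that $q\ge\rho/20$. So at a weakly coupled fixed point, solutions that even roughly reproduce such correlations force a loss of $cn$, however small $\rho$ is.

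We next show that stability also forces a loss. Suppose the $K$ solutions are nondegenerate stationary points of $\Phi$, so that they vary smoothly with $W$. Call a fixed point *stable* if the Hessian of $\ell_K-\frac\lambda2\|W\|_F^2$ there is negative semidefinite.

**Theorem 2.** *There is an absolute constant $\alpha_0\ge1$ such that the following holds for spread correlations and $\alpha\ge\alpha_0$. Suppose that either*

*(i) $W$ is a weakly coupled stable fixed point with $K\le m/100$ and $0\le\lambda\le\rho/100$, or*

*(ii) $\ell_*(W)\ge\frac12\sup\ell_*$.*

*Then $\ell(W)\le-cn\min\{1,\alpha^2\rho^2\}$.*

*Proof.* It suffices to prove

$$X\ge cU+cn\rho^2\min\{\alpha,1/\rho\}.\tag{10}$$

We can then apply (9) with $t=c'\min\{\alpha,1/\rho\}$ for a small absolute $c'$. This $t$ exceeds $t_0$ if $\alpha_0$ is large and $\rho_0$ is small.

In case (ii), use Lemma 3 with $M=u(I-\Delta/\rho)$, $\tau=2u$ and $u=\min\{1,\alpha\rho/40\}$. It gives $\sup\ell_*\ge n(u\rho/20-u^2/\alpha)\ge nu\rho/40$. Now (5) gives (10).

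In case (i), first hold the visible magnetizations fixed. The Hessian is then block diagonal, with one block $H_j$ for each column $w_j$. Letting the $K$ visible vectors respond to $W$ adds a matrix of rank at most $nK$. By stability, the blocks have at most $nK$ positive eigenvalues in total.

For one solution, put $z_i=a_i-2b_j(1-a_i^2)W_{ij}$. Differentiating the definition of $\psi$ gives

$$\nabla^2_{w_j}\psi=(1-b_j^2)\operatorname{diag}(1-a_i^2)+\frac{zz^T}{v_j+(1-b_j^2)^{-1}}\preceq I+zz^T.$$

Therefore $H_j\succeq\Delta-E_j$, where

$$E_j=\mathbb E_P[xx^T\tanh^2(w_j\cdot x)]+\overline{zz^T}+\lambda I\succeq0.$$

Since $|z|^2\le2|a|^2+8|w_j|^2$, we have $\operatorname{tr}E_j\le n(10|w_j|^2+2q+\lambda)$.

As $\operatorname{tr}\Delta=0$, the positive eigenvalues of $\Delta$ sum to at least $\|\Delta\|_F^2/(2\rho)\ge n\rho/20$. Those of $\Delta-E_j$ thus sum to at least $n\rho/20-\operatorname{tr}E_j$, and each is at most $\rho$. So $H_j$ has at least $n/20-\operatorname{tr}E_j/\rho$ positive eigenvalues. Summing over $j$ yields

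$$\frac{10\|W\|_F^2}m+2q\ge\frac\rho{20}-\lambda-\frac{K\rho}m\ge\frac{3\rho}{100}.$$

Hence either $q\ge c\rho$, or $U=\sum_j|w_j|^4\ge\|W\|_F^4/m\ge c\rho^2m$. In both cases (8) gives (10). ∎

For such data and widths, a stable weakly coupled fixed point with small weight decay can beat the untrained machine only by using more than $m/100$ solutions. A better way of choosing fewer solutions cannot help.

## 5. The Optimal TAP Machine

### 5.1. The Sharp Loss

Let $-d$ be the smallest eigenvalue of $\Delta$. We use two conditions on the lower edge of the spectrum, with parameters $\delta,g,\gamma\in(0,1]$ and $\tau\ge1$.

**(E1)** At most $\delta n$ eigenvalues of $\Delta$ lie below $-d+g\rho$.

**(E2)** Some $M$ with $0\preceq M\preceq\tau I$ and all $M_{ii}\le1$ satisfies $-\langle M,\Delta\rangle\ge(d-\gamma\rho)n$.

The first says that the edge is thin. The second holds when the eigenvectors near the edge are evenly distributed over the coordinates.

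**Theorem 3.**

*(a) At any width, $\ell_*(W)\ge0$ implies $\ell(W)\ge-(\frac12+C\sqrt\rho)n$.*

*(b) For every $\varepsilon>0$ there is $\delta>0$, and then for every $g$ there is $\gamma>0$, such that the following holds. Assume (E1), (E2), $\rho\le\gamma$ and $\alpha\ge\tau^2/(\gamma\rho)$. Then every $W$ with $\ell_*(W)\ge\sup\ell_*-\gamma\rho n$ satisfies*

$$\ell_*(W)\ge0\qquad\text{and}\qquad\Big|\frac{\ell(W)}n+\frac12\Big|\le\varepsilon.$$

Neither part restricts the size of the weights.

*Proof of (a).* Recall that $J$ has zero diagonal. Apply (6) with $S=\Delta+\rho I$ and then with $S=2(\Delta+\rho I)$. Together with (2) and Lemma 1, this gives

$$U\le C\rho n,\qquad0\le\max_a[G-R]\le\mathbb E_PG\le X/2\le C\rho n.\tag{11}$$

We claim that

$$G(\mu a)\ge\mu^2G(a)-U/2\qquad(0\le\mu\le\tfrac12).\tag{12}$$

Fix a column $w$, and put $y=w\cdot a$ and $u=\tanh^2(\mu y)$. By (3), its contribution to $G(\mu a)-\mu^2G(a)$ is at least

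$$\ln\cosh(\mu y)-\mu^2\ln\cosh y-|w|^2u/2.$$

Concavity of $\ln\cosh\sqrt{\,\cdot\,}$ gives $\mu^2\ln\cosh y\le\frac14\ln\cosh(2\mu y)$. Moreover,

$$\ln\cosh(\mu y)-\tfrac14\ln\cosh(2\mu y)=-\tfrac14\ln(1-u^2)\ge u^2/4.$$

Finally, $u^2/4-|w|^2u/2\ge-\frac12\min\{|w|^2,|w|^4\}$ for $u\in[0,1]$. This proves (12).

By (11) and (12), $\mu^2G(a)\le\mu^2|a|^2/2+\mu^4n/4+C\rho n$. Taking $\mu^2=\sqrt\rho$ gives

$$G(a)\le\tfrac12|a|^2+C\sqrt\rho\,n\qquad\text{for all }a\in[-1,1]^n.\tag{13}$$

Part (a) follows from (2), since $\mathbb E_PG\ge0$. ∎

*Proof of (b).* Fix a small $\eta>0$, and take $\delta,T$ from Lemma 2(c). We choose $\gamma$ small in terms of $\eta$, $T$ and $g$. Lemma 3 and (E2) give

$$\ell_*(W)\ge n(d/2-2\gamma\rho).\tag{14}$$

Since $\operatorname{tr}\Delta=0$, condition (E1) implies $d\ge g\rho/2$. Thus $\ell_*(W)\ge0$ once $\gamma\le g/8$, and both (11) and part (a) apply.

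Let $V$ be spanned by the eigenvectors counted in (E1). Let $A$ be the map of Lemma 2(c), and put $B=\mathbb EA(\xi)A(\xi)^T$. The Gaussian Poincaré inequality gives $B\preceq T^2\Pi_{V^\perp}$, where $\Pi_{V^\perp}$ is the orthogonal projector. Closeness to $\operatorname{sign}\xi$ gives $\operatorname{tr}B\ge(1-2\eta)n$.

With $\theta=g\rho/T^2$, the matrix

$$S=\Delta+dI-\theta B$$

therefore satisfies $0\preceq S\preceq2\rho I$. Substituting it in (6) gives

$$\ell_*(W)\le\frac{nd}2+\frac\theta2\big(\langle J,B\rangle-\operatorname{tr}B\big)+C\rho^2n.$$

Comparison with (14) yields

$$\langle J,B\rangle\ge\operatorname{tr}B-C\gamma T^2n/g\ge(1-3\eta)n.\tag{15}$$

Given $\xi$, draw independent signs $x_i$ with means $A_i(\xi)$, and let $Q$ be the resulting law of $x$. It is $CT^2$-regular (Appendix A), and its off-diagonal second moments are those of $B$. Lemma 1, (11) and (15) give

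$$\mathbb E_QG\ge\tfrac12(1-3\eta)n-CT^4\rho n\ge(\tfrac12-2\eta)n.$$

On average, $x$ differs from the uniform vector $\operatorname{sign}\xi$ in at most $\eta n/2$ coordinates. With $H_2$ the binary entropy in nats, subadditivity and concavity give $H(\operatorname{sign}\xi\mid x)\le nH_2(\eta/2)$. Hence $\mathrm{KL}(Q\|P_0)\le nH_2(\eta/2)$, and

$$\ell\le\mathbb E_PG-\mathbb E_QG+\mathrm{KL}(Q\|P_0)\le n\big(-\tfrac12+2\eta+H_2(\eta/2)+C\rho\big).$$

Taking $\eta$ and then $\gamma$ small completes the proof. ∎

Equation (15) explains the constant. Training makes $J$ act like the identity on a set of configurations of almost full entropy. On that set it rebuilds, from off-diagonal couplings, a self-interaction of the kind the Onsager term removes. The true free energy registers the resulting $n/2$, while the TAP free energy misses it.

### 5.2. General Hidden Distributions

The framework of [1] also allows visible fields $\vartheta$ and general hidden priors $\pi_j$. We take priors on $[-1,1]$, which include biased binary, truncated Gaussian and truncated Gauss–Bernoulli units. Put $F_j(y)=\ln\int e^{hy}\pi_j(dh)$ and $c_j=F_j''(0)$. The two-moment TAP functional of [1] leads to (2) with

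$$G(a)=\vartheta\cdot a+\sum_j\Big[\psi_j\big(w_j\cdot a,v_j(a)\big)-\tfrac12c_j|w_j|^2\Big],$$

$$\psi_j(y,v)=\sup_\nu\Big[y\,\mathbb E_\nu h+\frac v2\operatorname{Var}_\nu h-\mathrm{KL}(\nu\|\pi_j)\Big].$$

**Proposition 4.** *Assume the hypotheses of Theorem 3(b), with a possibly smaller $\gamma$. Let $P$ be $5$-regular and invariant under $x\mapsto-x$. Optimize $\ell_*$ over all fields, all priors on $[-1,1]$, and all weights with $|w_j|^2\le\tau/\alpha$. Every machine within $\gamma\rho n$ of the supremum has $\ell\le-(\frac12-\varepsilon)n$.*

*Proof.* Let $J$ now be the off-diagonal part of $\sum_jc_jw_jw_j^T$. The weight bound gives $U=\sum_j|w_j|^4\le\tau^2n/\alpha\le\gamma\rho n$.

Choosing $\nu\propto e^{hy}\pi_j$ gives $\psi_j(y,v)\ge F_j(y)+vF_j''(y)/2$, with equality at $v=0$. Also $|F_j^{(4)}|\le C$, since this is a cumulant of a variable in $[-1,1]$. The data and all our trial laws are symmetric, so odd Taylor terms average to zero. For these laws, Lemma 1 becomes

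$$\mathbb E_PG\le\tfrac12X+CU,\qquad\mathbb EG(a)\ge\tfrac12\langle J,\mathbb Eaa^T\rangle-C(s+s^2)U.$$

Hence (6) holds with $C\gamma\rho n$ in place of $-cU$.

In Lemma 3, use unbiased $\pm1$ units and choose $O$ by the Schur–Horn theorem, so that all columns have squared norm $\operatorname{tr}(\tau I-M)/m\le\tau/\alpha$. Regularity of $P$ bounds the quartic error by $CU$. Thus (14) holds with $C$ in place of $2$.

As before, we obtain $\ell_*\ge0$, then $\mathbb E_PG\le C\rho n$ from $S=2(\Delta+\rho I)$, and then (15). The same law $Q$ gives the upper bound on $\ell$. ∎

### 5.3. Consequences for Denoising

We return to bias-free $\pm1$ machines. The damage also appears in TAP inference itself, without reference to the Gibbs measure.

Let $y$ be obtained from $x\sim P$ by flipping each bit independently with probability $p\in(0,\frac12)$. Put $D=\operatorname{atanh}(1-2p)$. The equilibrium TAP estimate $\hat a(y)$ is a maximizer of $G(a)-R(a)+D\,y\cdot a$. For centered data, the OPE is $(1-2p)y$, with mean-square error $4p(1-p)$ per unit.

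**Proposition 5.** *Fix $p$, and let $\mu\in(0,1)$ solve $\operatorname{atanh}\mu-\mu=D$. Assume the hypotheses of Theorem 3(b), with $\delta,\gamma$ also depending on $p$, and assume $\mathrm{KL}(P\|P_0)\le\gamma n$. Then every $W$ in that theorem satisfies*

$$\Big|\frac1n\mathbb E|\hat a(y)-x|^2-4p(1-p)-\big(\mu-(1-2p)\big)^2\Big|\le\varepsilon.$$

*Proof.* The function $\varphi(s)=s^2/2-R(s)+Ds$ is strictly concave on $[-1,1]$, with its maximum at $\mu$ and $\varphi''(\mu)<0$. Hence $\varphi(\mu)-\varphi(s)\ge c_p(s-\mu)^2$ for some $c_p>0$.

Let $L(y)$ be the maximum value defining $\hat a$. By (13),

$$L(y)\le\sum_i\varphi(y_i\hat a_i)+C\sqrt\rho\,n\le n\varphi(\mu)-c_p|\hat a-\mu y|^2+C\sqrt\rho\,n.$$

For uniform $y=\operatorname{sign}\xi$, try $a=\mu A(\xi)$. Lemma 1, (11) and (15) give $\mathbb EG(a)\ge(\mu^2/2-2\eta)n$. Also $R(a)\le nR(\mu)$ and $\mathbb E\,y\cdot a\ge\mu(1-\eta)n$. Thus

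$$\mathbb E_{P_0}L\ge n\big(\varphi(\mu)-(2+D)\eta\big).$$

Flipping one coordinate changes $L$ by at most $2D$. The actual law of $y$ has relative entropy at most $\gamma n$ with respect to $P_0$. By the bounded-differences inequality and entropy duality [17], the mean of $L$ under that law is at least $\mathbb E_{P_0}L-Dn\sqrt{2\gamma}$.

It follows that $\mathbb E|\hat a-\mu y|^2/n$ can be made arbitrarily small. Finally, $\mathbb E|\mu y-x|^2/n=4p(1-p)+(\mu-(1-2p))^2$. ∎

The limiting excess is positive because $\mu>\tanh D$. At $p=0.4$ we have $\mu\approx0.73$, and the limiting error is about $1.24$. The OPE achieves $0.96$, and the constant estimate $0$ achieves $1$. This comparison concerns posterior means. After the rounding used in the experiments of [1], the TAP estimate asymptotically agrees with the rounded OPE.

## 6. Data from a Random RBM

Fix $\alpha^\star\ge1$. Let $P$ be the visible law of a bias-free $\pm1$ teacher with $m^\star=\lfloor\alpha^\star n\rfloor$ hidden units and independent weights

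$$W^\star_{ij}\sim\mathcal N\big(0,\ \beta^2/\sqrt{nm^\star}\big).$$

**Theorem 6.** *For every $\varepsilon>0$ there are $\beta_0,C_0>0$, depending only on $\varepsilon$ and $\alpha^\star$, such that for each fixed $\beta\in(0,\beta_0]$ the following hold with probability tending to one as $n\to\infty$.*

1. *The teacher has a unique TAP solution, and $\ell_*(W^\star)=\ell(W^\star)+o(n)$. Also $\mathrm{KL}(P\|P_0)\le C_0\beta^4n$.*
2. *The correlations are spread and $\beta^2\le\rho\le4\beta^2$. So Theorem 2 applies to all bias-free $\pm1$ students with $\alpha\ge\alpha_0$.*
3. *For every $m\ge C_0n/\beta^2$, every bias-free $\pm1$ student that maximizes $\ell_*$ satisfies*
$$-(\tfrac12+\varepsilon)n\le\ell(W)\le-(\tfrac12-\varepsilon)n.$$

Appendix B proves this by checking the hypotheses of Theorems 2 and 3. It also checks the additional hypotheses of Propositions 4 and 5, so these apply to the same teachers for small $\beta$.

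If $\alpha^\star>\alpha_0$, item 2 includes the student with exactly the teacher's architecture. In item 3, training moves the model from divergence $O(\beta^4n)$ from the data to divergence about $n/2$.

## 7. Discussion

Accuracy of TAP at the true parameters does not imply accuracy of TAP learning. On the data of Sec. 6, the equilibrium score of a wide machine is maximized where its error is essentially as large as Theorem 3(a) permits. Unlimited data, additional hidden units and an exact search for the best solution do not repair this. Within the weight bound of Proposition 4, neither do biases or other hidden priors on $[-1,1]$.

The constant $1/2$ is proved for near-maximizers of the equilibrium score. For the averaged score, Theorems 1 and 2 constrain the points that training can reach. We do not prove that training converges or remains weakly coupled. Our results also assume weak correlations, so they do not contradict the MNIST experiments of [1]. They do show that a wide machine can denoise poorly without having memorized a finite sample.

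The fluctuations responsible for the loss are first accounted for at fourth order in $W$, by the term $\|J\|_F^2/4$. Whether that correction, or adaptive TAP, gives a learning guarantee in this regime is left open.

## Appendix A: Trial Distributions

We use standard concentration inequalities [17]. An odd $T$-Lipschitz function of $\xi$ with values in the cube is $CT^2$-regular. Rounding it to conditionally independent signs with the same means gives a $C(1+T^2)$-regular vector, by Hoeffding's inequality. We also use that the operator norm is submultiplicative for entrywise products.

### 1. Amplified Correlations

We prove Lemma 2(a), using a sine transform as in Krivine's rounding [12]. Let $\Sigma=I+\sin(\pi t\Delta/2)$, with the sine taken entrywise. Then $\|\Sigma-I\|\le\sinh(\pi/8)<\frac12$. Take $z\sim\mathcal N(0,\Sigma)$ and $x=\operatorname{sign}z$. The arcsine formula gives $\mathbb Ex_ix_k=t\Delta_{ik}$ for $i\ne k$.

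Since $\operatorname{tr}\Sigma=n$, data processing gives

$$\mathrm{KL}(Q\|P_0)\le-\tfrac12\ln\det\Sigma\le\tfrac12\|\Sigma-I\|_F^2\le2t^2\rho^2n.$$

Write $z=(\Sigma-I/2)^{1/2}\xi+\xi'/\sqrt2$, with $\xi'$ an independent copy of $\xi$. This exhibits $x$ as the rounding of the odd, $2$-Lipschitz vector $\operatorname{erf}((\Sigma-I/2)^{1/2}\xi)$. Hence $Q$ is $C$-regular. ∎

### 2. Small Magnetizations

We prove Lemma 2(b). Set

$$\Sigma_{ii}=s_i=S_{ii}+C_1\rho^2,\qquad\Sigma_{ik}=\operatorname{asinh}\big(e^{(s_i+s_k)/2}S_{ik}\big)\quad(i\ne k).$$

Provided $C_1\rho\le1$, we have $s_i\le5\rho$. The diagonal rescaling then changes the off-diagonal part of $S$ by $O(\rho^2)$ in norm. The entrywise $\operatorname{asinh}$ changes it by a further $O(\rho^3)$. The implied constants do not depend on $C_1$. Choosing $C_1$ large and then $\rho_0$ small gives $S\preceq\Sigma\preceq6\rho I$.

Take $z\sim\mathcal N(0,\Sigma)$ and $a_i=\sin z_i$. This vector is $C\rho$-regular. For $i\ne k$,

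$$\mathbb Ea_ia_k=e^{-(s_i+s_k)/2}\sinh\Sigma_{ik}=S_{ik}.$$

Finally, $\mathbb ER(a_i)\le s_i/2+3s_i^2/4\le S_{ii}/2+C\rho^2$. ∎

### 3. Avoiding a Subspace

We prove Lemma 2(c). Projecting a Gaussian vector onto a convex subset of the cube is an idea used by Rothvoss in discrepancy theory [13]. Let $A(\xi)$ be the Euclidean projection of $T\xi$ onto $\mathcal C=[-1,1]^n\cap V^\perp$. This map is odd and $T$-Lipschitz.

The projection maximizes $T\xi\cdot a-|a|^2/2$ over $\mathcal C$. With linear programming duality, this gives

$$\xi\cdot A(\xi)\ge\max_{a\in\mathcal C}\xi\cdot a-\frac n{2T}=\min_{y\in V}\|\xi-y\|_1-\frac n{2T}.$$

Write $\xi_i=\sigma_iz_i$, with $z_i=|\xi_i|$ and independent uniform signs $\sigma_i$. For $u$ uniform on $[-1,1]$, the quantity $z_i\mathbb E_u\operatorname{sign}(y_i-uz_i)$ is $y_i$ clipped to $[-z_i,z_i]$. Therefore

$$|\xi_i-y_i|\ge z_i-\sigma_iz_i\,\mathbb E_u\operatorname{sign}(y_i-uz_i).$$

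Fix $z$ and $u$, and set $\operatorname{sign}0=-1$. As $y$ ranges over $V$, the vectors $(\operatorname{sign}(y_i-uz_i))_i$ form a class of VC dimension at most $\dim V$. By Sauer's lemma there are at most $e^{nH_2(\delta)}$ of them. The maximal inequality for Rademacher sums gives

$$\mathbb E_\sigma\max_{y\in V}\sum_i\sigma_iz_i\operatorname{sign}(y_i-uz_i)\le|z|\sqrt{2nH_2(\delta)}.$$

Combining these bounds,

$$\mathbb E\sum_iz_i(1-\sigma_iA_i)\le\zeta n,\qquad\zeta=\sqrt{2H_2(\delta)}+\frac1{2T}.$$

Each factor $1-\sigma_iA_i$ lies in $[0,2]$, and $\Pr(z_i<\sqrt\zeta)\le\sqrt\zeta$. Splitting the sum at $z_i=\sqrt\zeta$ gives $\mathbb E\|A(\xi)-\sigma\|_1\le3\sqrt\zeta\,n$. Choose $\delta$ small and $T$ large. ∎

## Appendix B: Properties of the Teacher

### 1. Correlations

In this appendix, write $W=W^\star$ and $\omega=\|W\|$, and suppose $\omega\le\frac14$.

Eldan, Koehler and Zeitouni [14, Theorem 1] prove the following. An Ising measure proportional to $e^{s^T\Lambda s/2}$, with $0\preceq\Lambda\prec I$, satisfies

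$$(1-\|\Lambda\|)\operatorname{Var}\phi\le\sum_k\mathbb E\operatorname{Var}(\phi\mid s_{-k})$$

for every function $\phi$. Apply this to $s=(x,h)$, after adding $\omega I$ to its interaction matrix. Writing $D_k\phi$ for half the change of $\phi$ under a flip of spin $k$, we obtain

$$\operatorname{Var}\phi\le2\sum_k\mathbb E(D_k\phi)^2.\tag{16}$$

Odd functions have mean zero, so $\mathbb Ess^T\preceq2I$. Applying (16) to $(u\cdot x)^2$ gives $\mathbb E(u\cdot x)^4\le20|u|^4$. Thus $P$ is symmetric and $5$-regular.

Let $r(y)=y-\tanh y$, so that $r'=\tanh^2$ and $|r''|\le1$. For $y=Wh$ and $\phi=\sum_iu_ir(y_i)$, Taylor's formula gives

$$|D_k\phi|\le\Big|\sum_iu_iW_{ik}\tanh^2y_i\Big|+\sum_i|u_i|W_{ik}^2$$

at each hidden spin $k$. Now $\mathbb E\tanh^4y_i\le\mathbb Ey_i^2\le2\omega^2$, and the matrix $(W_{ik}^2)$ has norm at most $\omega^2$. So (16) gives $\mathbb E\phi^2\le C\omega^4|u|^2$. By Cauchy–Schwarz,

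$$\mathbb E[\tanh(Wh)\tanh(Wh)^T]=W\,\mathbb E[hh^T]\,W^T+O(\omega^3)$$

in operator norm. The off-diagonal part of the left side is $\Delta$, by conditional independence. In particular $\|\Delta\|=O(\omega^2)$. Exchanging the layers gives $\mathbb Ehh^T=I+O(\omega^2)$, and hence

$$\|\Delta-J\|\le C\omega^3.\tag{17}$$

Finally, $U\le\omega^2\|W\|_F^2\le\omega^4n$. Jensen's inequality and Lemma 1 give, for small $\omega$,

$$\mathrm{KL}(P\|P_0)=\ell(W)\le\mathbb E_PG-\mathbb E_{P_0}G\le X/2+CU\le C\omega^4n.\tag{18}$$

### 2. Proof of Theorem 6

We use the Marchenko–Pastur law and the convergence of the extreme eigenvalues of Wishart matrices [15]. They give $\omega=O(\beta)$ with high probability; implied constants here depend on $\alpha^\star$. The diagonal entries of $WW^T$ converge uniformly to $\beta^2\sqrt{\alpha^\star}$.

The spectrum of $J/\beta^2$ therefore converges to an atomless law of mean $0$ and variance $1$, supported on

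$$\big[-2+1/\sqrt{\alpha^\star},\ \ 2+1/\sqrt{\alpha^\star}\big].$$

Its extreme eigenvalues converge to the endpoints. By (17),

$$\frac\rho{\beta^2}=2+\frac1{\sqrt{\alpha^\star}}+O(\beta)+o(1),\qquad\frac{\|\Delta\|_F^2}{n\beta^4}=1+O(\beta)+o(1).$$

The upper endpoint is at most $3$, so item 2 follows.

For item 3, take $\delta$ from Theorem 3(b). Choose $g$ so that the limiting law has mass less than $\delta$ within $4g$ of its lower endpoint. Then (17) gives (E1) for small $\beta$. Take the corresponding $\gamma$.

For (E2) we use a normalized spectral projector, as Montanari and Sen do for Wigner matrices [11]. Choose $\delta'>0$ so that the lowest $\delta'$ fraction of the limiting law lies within $\gamma$ of its lower endpoint. Let $\Pi$ project onto the eigenvectors of the $\lfloor\delta'n\rfloor$ smallest eigenvalues of $WW^T$. This is a Haar-distributed projector, so $\Pi_{ii}=\delta'+o(1)$ uniformly in $i$.

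By (17), $M=\Pi/\max_i\Pi_{ii}$ satisfies (E2) for small $\beta$, with $\tau=2/\delta'$. Neither $\gamma$ nor $\tau$ depends on $\beta$. Item 3 thus follows from Theorem 3(b) with $C_0\ge\tau^2/\gamma$.

For item 1, the divergence bound is (18). Equations (1) imply $|a|^2+|b|^2\le2a^TWb$. Since $\omega<1$, the only TAP solution is $a=b=0$, where $\Phi=\frac12\|W\|_F^2$.

That this value is correct is the familiar annealed computation (cf. [16]). Let $Z=\mathbb E_{P_0}e^f$. Averaging over the weights,

$$\ln\mathbb EZ=\tfrac12\beta^2\sqrt{nm^\star},\qquad\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\exp\frac{\beta^2(x\cdot x')(h\cdot h')}{\sqrt{nm^\star}}\le(1-\beta^4)^{-1/2},$$

where $x,x',h,h'$ are independent uniform sign vectors. As a function of the standardized weights, $\ln Z$ is $O(\sqrt n)$-Lipschitz. The Paley–Zygmund inequality and Gaussian concentration give $\ln Z=\ln\mathbb EZ+o(n)=\frac12\|W\|_F^2+o(n)$ with high probability. ∎
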